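# A Short Convergence Proof for Structured Output Feedback Policy Gradient Using Complex Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Takakura and Sato that a model free projected policy gradient method finds an $\varepsilon$-stationary point of the structured output feedback Linear Quadratic Regulator problem. The proof rests on one Lyapunov inequality, which holds on a complex ball of fixed radius around every gain in a sublevel set. Integration of this inequality controls the simulated costs, and Cauchy's estimate controls the derivatives of the objective function. We recover the original step size range, iteration count and success probability without assuming observability. The same argument lowers the sufficient number of trajectories from $O(\varepsilon^{-6}\log(1/\delta))$ to $O(\varepsilon^{-5}\log(1/\delta))$.

## I. Introduction

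For the Linear Quadratic Regulator (LQR) with state feedback, policy gradient methods converge to the optimal gain [2], [3]. For static output feedback, convergence to stationary points with a known model was shown in [4]. Takakura and Sato [1, Theorem 3] extended this to an unknown model, a convex constraint on the gain, and a cost that weights only the output and the input.

Most of their work goes into estimates that are uniform on a sublevel set. After a change of coordinates, they bound the gain and the solutions of three Lyapunov equations, and insert these bounds into the Hessian computation of [4]. They then adapt a perturbation lemma and a decay lemma from [3]. Finally, they analyze the gradient estimator through a smoothed objective and the matrix Bernstein inequality, as in [2]. The recent discrete-time analysis [5] likewise uses separate perturbation bounds and a smoothed objective. Smoothness can also be deduced from real analyticity and compactness [6], [7], but this requires a proof of coercivity, gives no explicit constants, and leaves the finite horizon error to a separate argument.

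In this paper, we obtain all the necessary estimates from one inequality by letting the gain be complex. Complex gains appear only in the analysis, and the algorithms are those of [1].

*Our contribution:*

- We prove one Lyapunov inequality that gives stability of the perturbed gains, boundedness of the samples, the finite horizon error, and bounds on all derivatives. It needs no bound on the gain, no compactness, and no formula for the gradient or the Hessian.
- We deduce [1, Theorem 3] in full, together with the gradient estimation theorem on which it depends. The constants are explicit and the sample bound is smaller.

Three ingredients come from earlier work. Adding a detectability function to a cost in order to obtain a strict Lyapunov function is an idea from model predictive control [8], also used for policy iteration [9]. Cancelling the even Taylor terms in a one-point gradient estimator is the argument of [10]; see also [11]. The final descent step follows [1], [3], [4]. Our simplification is to use the Lyapunov function on a complex ball, which replaces the chain of estimates above.

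*Paper organization:* Section II states the problem. Section III gives the Lyapunov bound and its consequences. Section IV treats gradient estimation and convergence, and Section V concludes. The Appendix contains the proofs of Lemma 1 and Theorem 2.

*Notation:* We write $^\top$ for transposition without conjugation and $^*$ for the conjugate transpose. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. For real matrices, $\langle G,H\rangle=\operatorname{tr}(GH^\top)$. The smallest eigenvalue of a symmetric matrix is $\lambda_{\min}$, and $E$ denotes expectation.

## II. Problem Formulation

The plant is
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad x(0)\sim\mathcal D,$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and nonzero $B$ and $C$. The feedback $u=-Ky$ gives the closed-loop matrix $A_K:=A-BKC$. Let $S$ be the open set of real gains for which $A_K$ is Hurwitz, and let $\Sigma:=E[x(0)x(0)^\top]$.

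Given $Q\succ0$ and $R\succ0$, the cost of $K\in S$ is
$$f(K):=E\int_0^\infty\big(y^\top Qy+u^\top Ru\big)\,dt=\operatorname{tr}(X\Sigma),$$
where $X\succeq0$ solves
$$A_K^\top X+XA_K+C^\top(Q+K^\top RK)C=0. \tag{1}$$
The task is to minimize $f$ over $S\cap\Omega$ using only simulated costs, where $\Omega\subset\mathbb R^{m\times p}$ is closed and convex.

**Assumption 1.**

1. $\Sigma\succ0$.
2. $\|x(0)\|\le P$ almost surely, for some constant $P$.
3. A gain $K_0\in S\cap\Omega$ is given.

We write $S(a):=\{K\in S\mid f(K)\le a\}$ and $S_0:=S(f(K_0))$.

**Remark 1.** All three conditions are assumed in [1]. That paper also assumes that $(A,C)$ is observable, and its bound on the gain is finite only if $C$ has full row rank. We use neither property.

## III. Properties of the Objective Function

### A. A Lyapunov bound

Fix $a>0$. Since $A_{K_0}$ is Hurwitz, there is $Z\succ0$ with $A_{K_0}^\top Z+ZA_{K_0}=-3I$. Define
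$$\beta:=\big\|ZB\,[\,K_0Q^{-1/2}\;\;R^{-1/2}\,]\big\|_2^2,\qquad M:=\|Z\|_2+\frac{(\beta+2)a}{\lambda_{\min}(\Sigma)},$$
$$\rho:=\min\left\{\frac1{2M\|B\|_2\|C\|_2},\ \sqrt{\frac{\lambda_{\min}(Q)}{2\|R\|_2}}\right\},\qquad b:=MP^2.$$
For a complex gain $K$ and $x\in\mathbb C^n$, let
$$\ell_K(x):=x^*C^\top(Q+K^*RK)Cx\ge0 .$$
Let $D_K:=\{K'\in\mathbb C^{m\times p}\mid\|K'-K\|_F<\rho\}$.

**Lemma 1.** *Let $K\in S(a)$ and $K'\in D_K$. Then $A_{K'}$ is Hurwitz, and every solution of $\dot x=A_{K'}x$ satisfies*
$$\int_\tau^\infty\ell_{K'}(x(t))\,dt\le Me^{-\tau/M}\|x(0)\|^2\qquad(\tau\ge0). \tag{2}$$

*Proof.* Appendix A shows that the single matrix $Z+(\beta+2)X$ gives a Lyapunov function for all $K'\in D_K$, and derives (2) from it. ∎

### B. Analyticity and $L$-smoothness of $f(K)$

We use two classical facts. A uniform limit of holomorphic functions is holomorphic. If $\psi$ is holomorphic and $|\psi|\le b$ on the disc $|z|<s$, then $|\psi^{(k)}(0)|/k!\le b/s^k$ (Cauchy's estimate).

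**Theorem 1.** *For every $K\in S(a)$, the function $f$ extends holomorphically to $D_K$, with $|f|\le b$ there. Moreover, $S(a)$ is closed, and $\nabla f$ is $(8b/\rho^2)$-Lipschitz on $S(a)$.*

*Proof.* The finite horizon cost
$$f_\tau(K'):=\int_0^\tau\operatorname{tr}\Big(e^{A_{K'}^\top t}C^\top(Q+K'^\top RK')Ce^{A_{K'}t}\,\Sigma\Big)dt$$
contains no conjugates, so it is an entire function of $K'$. Its integrand is $E[w^\top w]$, where $w$ stacks $Q^{1/2}Cx(t)$ and $-R^{1/2}K'Cx(t)$, and $x(t)=e^{A_{K'}t}x(0)$. Since $|w^\top w|\le w^*w=\ell_{K'}(x(t))$, Lemma 1 shows that $f_\tau$ converges uniformly on $D_K$ as $\tau\to\infty$. The limit is a holomorphic extension of $f$, and
$$|f-f_\tau|\le be^{-\tau/M}\quad\text{on }D_K. \tag{3}$$
Taking $\tau=0$ gives $|f|\le b$.

A limit point of $S(a)$ lies in some $D_K$ with $K\in S(a)$. It is therefore stabilizing, and it belongs to $S(a)$ by continuity of $f$.

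Apply Cauchy's estimate along real unit directions. It gives $\|\nabla f\|_F\le b/\rho$ on $S(a)$. It also bounds the operator norm of the Hessian by $8b/\rho^2$ at real points within $\rho/2$ of $S(a)$. The Hessian bound proves the Lipschitz claim for pairs at distance at most $\rho/2$, and the gradient bound proves it for all other pairs. ∎

## IV. Model Free Algorithm

### A. Gradient estimation

Put $d:=mp$. The estimator of [1] is the following.

> **Algorithm 1 (Gradient Estimation).** Input: $K$, $N$, $r>0$, $\tau>0$.
>
> 1. For $i=1,\dots,N$, draw $U_i$ uniformly from $\{U\in\mathbb R^{m\times p}\mid\|U\|_F=\sqrt d\}$ and draw $x_i(0)\sim\mathcal D$, all independently.
> 2. Run the plant from $x_i(0)$ with $u=-(K+rU_i)y$, and record $c_i=\int_0^\tau(y^\top Qy+u^\top Ru)\,dt$.
> 3. Return $\hat\nabla f(K)=\frac1{rN}\sum_{i=1}^Nc_iU_i$.

**Theorem 2.** *Let $\varepsilon'>0$ and $0<\delta\le1$, and suppose that*
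$$r\le\min\left\{\frac{\rho}{2\sqrt d},\sqrt{\frac{\rho^3\varepsilon'}{6bd^2}}\right\},\qquad \tau\ge M\log\frac{3b\sqrt d}{r\varepsilon'},\qquad N\ge\frac{18b^2d^2}{r^2\varepsilon'^2}\log\frac{4d}{\delta}. \tag{4}$$
*Then, for each $K\in S(a)$, the bound $\|\hat\nabla f(K)-\nabla f(K)\|_F\le\varepsilon'$ holds with probability greater than $1-\delta$.*

*Proof.* The proof is given in Appendix B. ∎

For small $\varepsilon'$ and $\delta$, condition (4) admits
$$r=\Theta(\varepsilon'),\qquad \tau=O(\log(1/\varepsilon')),\qquad N=O(\varepsilon'^{-4}\log(1/\delta)).$$
These are the parameters of [1, Theorem 2]. It also admits $r=\Theta(\sqrt{\varepsilon'})$, with $\tau$ of the same order and $N=O(\varepsilon'^{-3}\log(1/\delta))$.

### B. Convergence properties

Let $\operatorname{proj}$ be the Frobenius projection onto $\Omega$. It is nonexpansive and satisfies
$$\langle K-\operatorname{proj}(H),\,H-\operatorname{proj}(H)\rangle\le0\qquad(K\in\Omega,\ H\in\mathbb R^{m\times p}); \tag{5}$$
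see [12, Theorems 6.41 and 6.42].

> **Algorithm 2 (Policy Gradient Projection).** Input: $K_0,T,\alpha,\varepsilon,N,r,\tau$.
>
> For $i=0,\dots,T-1$:
>
> 1. Obtain $\hat\nabla f(K_i)$ from Algorithm 1 with fresh samples.
> 2. Set $K_{i+1}=\operatorname{proj}(K_i-\alpha\hat\nabla f(K_i))$.
> 3. If $\|K_{i+1}-K_i\|_F\le\alpha\varepsilon$, stop and return $K_i$.
>
> If the loop ends without stopping, return $K_T$.

We denote the index of the returned gain by $T'$.

**Definition 1.** A gain $K$ is *$\varepsilon$-stationary* if $\|\operatorname{proj}(K-\alpha\nabla f(K))-K\|_F\le\alpha\varepsilon$.

The next result is the main theorem of [1]. The constant $L$ in it may be the smallest Lipschitz constant, which is finite by Theorem 1.

**Theorem 3.** *Let $0<\lambda<1$, $\varepsilon>0$ and $0<\delta\le1$. Let $r,\tau,N$ satisfy (4) with $a=f(K_0)$ and $\varepsilon'=\lambda\varepsilon$. Let $L$ be any Lipschitz constant of $\nabla f$ on $S_0$, let $0<\alpha<2(1-\lambda)/L$, and put*
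$$\gamma:=\frac{1-\lambda}{\alpha}-\frac L2>0.$$
*With probability greater than $1-T\delta$, both of the following hold.*

- *The gains $K_0,\dots,K_{T'}$ lie in $S\cap\Omega$, and $f(K_{i+1})<f(K_i)$ for $0\le i<T'$.*
- *If $T>f(K_0)/(\gamma\alpha^2\varepsilon^2)$, then $K_{T'}$ is $(1+\lambda)\varepsilon$-stationary.*

*Proof.* Call an estimate $g$ at $K$ *accurate* if $\|g-\nabla f(K)\|_F\le\lambda\varepsilon$. Consider one iteration from $K\in S_0\cap\Omega$ with an accurate $g$, and put $v:=\operatorname{proj}(K-\alpha g)-K$.

If $\|v\|_F\le\alpha\varepsilon$, the algorithm returns $K$. By nonexpansiveness,
$$\|\operatorname{proj}(K-\alpha\nabla f(K))-K\|_F\le\|v\|_F+\alpha\lambda\varepsilon\le\alpha(1+\lambda)\varepsilon,$$
so $K$ is $(1+\lambda)\varepsilon$-stationary.

Suppose instead that $\|v\|_F>\alpha\varepsilon$. Taking $H=K-\alpha g$ in (5) gives $\langle g,v\rangle\le-\|v\|_F^2/\alpha$. Hence
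$$\langle\nabla f(K),v\rangle\le-\frac{\|v\|_F^2}{\alpha}+\lambda\varepsilon\|v\|_F\le-\frac{1-\lambda}{\alpha}\|v\|_F^2<0. \tag{6}$$
Since $S_0$ is closed, there is a largest $t\in[0,1]$ for which the segment from $K$ to $K+tv$ lies in $S_0$. By (6), $t>0$. Integrating the Lipschitz bound along this segment gives
$$f(K+tv)\le f(K)+t\langle\nabla f(K),v\rangle+\frac{Lt^2}2\|v\|_F^2\le f(K)-t\gamma\|v\|_F^2<f(K_0).$$
Thus $K+tv$ is an interior point of $S_0$, and maximality forces $t=1$. We conclude that
$$K+v\in S_0\cap\Omega,\qquad f(K+v)<f(K)-\gamma\alpha^2\varepsilon^2. \tag{7}$$

If iteration $i$ is reached and all earlier estimates were accurate, then $K_i\in S_0$ by (7). Applying Theorem 2 conditionally on the earlier samples, we see that the first inaccurate estimate occurs at iteration $i$ with probability less than $\delta$. There are at most $T$ iterations, so all estimates are accurate with probability greater than $1-T\delta$.

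On this event, (7) proves the first assertion. If the stopping test never succeeds, (7) gives $0\le f(K_T)<f(K_0)-T\gamma\alpha^2\varepsilon^2$, which is impossible for the stated $T$. The test therefore succeeds, and the returned gain is $(1+\lambda)\varepsilon$-stationary. ∎

The proof uses $L$ only along segments contained in $S_0$, so $L$ may also be any bound on the norm of the Hessian on $S_0$.

For fixed $\alpha$ and $\lambda$, it suffices to take $T=O(\varepsilon^{-2})$. The choice $r=\Theta(\varepsilon)$ gives the total $TN=O(\varepsilon^{-6}\log(1/\delta))$ of [1], and $r=\Theta(\sqrt\varepsilon)$ gives $TN=O(\varepsilon^{-5}\log(1/\delta))$.

## V. Conclusion

We proved the convergence theorem of Takakura and Sato from one Lyapunov inequality for complex gains. The remaining steps are Cauchy's estimate, Hoeffding's inequality and the usual descent argument. The proof requires neither observability nor a rank condition on $C$, and it saves a factor $1/\varepsilon$ in the sample bound. The variance reduction results of [1] are separate from that theorem and were not considered here.

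## Appendix

### A. Proof of Lemma 1

Let $X$ solve (1) for $K$, and set $V:=Z+(\beta+2)X$. Since $\lambda_{\min}(\Sigma)\|X\|_2\le\operatorname{tr}(X\Sigma)\le a$, we have $0\prec V\preceq MI$.

Let $x\in\mathbb C^n$ and $y=Cx$. The vector that stacks $Q^{1/2}y$ and $-R^{1/2}Ky$ has squared norm $\ell_K(x)$, so $\|ZB(K_0-K)y\|^2\le\beta\,\ell_K(x)$. From $A_K=A_{K_0}+B(K_0-K)C$ and $2\operatorname{Re}(x^*z)\le\|x\|^2+\|z\|^2$, we get
$$2\operatorname{Re}(x^*ZA_Kx)=-3\|x\|^2+2\operatorname{Re}\big(x^*ZB(K_0-K)y\big)\le-2\|x\|^2+\beta\,\ell_K(x).$$
By (1), $2\operatorname{Re}(x^*XA_Kx)=-\ell_K(x)$. Therefore
$$2\operatorname{Re}(x^*VA_Kx)\le-2\|x\|^2-2\ell_K(x). \tag{8}$$

Write $K'=K+\Delta$ with $\|\Delta\|_F<\rho$. The two terms in the definition of $\rho$ give, respectively,
$$2|x^*VB\Delta Cx|\le\|x\|^2$$
and
$$\ell_{K'}(x)\le y^*Qy+2(Ky)^*R(Ky)+2\|R\|_2\,\rho^2\|y\|^2\le2\ell_K(x).$$
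Since $A_{K'}=A_K-B\Delta C$, inequality (8) yields
$$2\operatorname{Re}(x^*VA_{K'}x)\le-\|x\|^2-\ell_{K'}(x). \tag{9}$$

Along a solution of $\dot x=A_{K'}x$, put $h(t):=x(t)^*Vx(t)\ge0$. By (9),
$$\dot h\le-h/M-\ell_{K'}(x).$$
Dropping the last term gives $h(\tau)\le Me^{-\tau/M}\|x(0)\|^2$. As $V\succ0$, every solution tends to zero, so $A_{K'}$ is Hurwitz. Dropping $-h/M$ instead gives $\int_\tau^\infty\ell_{K'}(x(t))\,dt\le h(\tau)$. Together these prove (2). ∎

### B. Proof of Theorem 2

Let $U$ be distributed as $U_i$, and put $q:=r\sqrt d/\rho\le1/2$, so that $K\pm rU\in D_K$. We bound three errors by $\varepsilon'/3$ each.

*Finite radius.* For fixed $U$, the function $z\mapsto f(K+zU)$ is holomorphic and bounded by $b$ on $|z|<\rho/\sqrt d$, by Theorem 1. By Cauchy's estimate, its Taylor term of degree $k$ has modulus at most $bq^k$ at $z=\pm r$. The even terms cancel in the difference, so
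$$\left|\frac{f(K+rU)-f(K-rU)}2-r\langle\nabla f(K),U\rangle\right|\le\sum_{k\ge3}bq^k\le2bq^3.$$
Multiply the expression inside the modulus by $U/r$ and take expectations. The law of $U$ is symmetric with identity covariance, so $E[f(K-rU)U]=-E[f(K+rU)U]$ and $E[\langle G,U\rangle U]=G$ for every $G$. Thus
$$\left\|\frac1rE[f(K+rU)U]-\nabla f(K)\right\|_F\le\frac{2bq^3\sqrt d}{r}=\frac{2bd^2r^2}{\rho^3}\le\frac{\varepsilon'}3.$$

*Finite horizon.* By independence of $U_i$ and $x_i(0)$, we have $E[\hat\nabla f(K)]=\frac1rE[f_\tau(K+rU)U]$. By (3),
$$\left\|E[\hat\nabla f(K)]-\frac1rE[f(K+rU)U]\right\|_F\le\frac{b\sqrt d}{r}e^{-\tau/M}\le\frac{\varepsilon'}3.$$

*Finite sample.* Hoeffding's inequality [13] states that an average of $N$ independent random variables in $[-s,s]$ differs from its mean by at least $\theta$ with probability at most $2\exp(-N\theta^2/(2s^2))$. Lemma 1 with $\tau=0$ gives $0\le c_i\le b$ almost surely. The inequality therefore applies to each entry of $\hat\nabla f(K)$ with $s=b\sqrt d/r$. Taking $\theta=\varepsilon'/(3\sqrt d)$ and summing over the $d$ entries, we obtain
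$$\Pr\left(\big\|\hat\nabla f(K)-E[\hat\nabla f(K)]\big\|_F>\frac{\varepsilon'}3\right)\le2d\exp\left(-\frac{Nr^2\varepsilon'^2}{18b^2d^2}\right)\le\frac\delta2<\delta.$$
Adding the three errors proves the theorem. ∎
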